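# Gaussian Approximation for the Norm of the Error of Sample Covariance Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat\Sigma$ be the sample covariance operator of $n$ independent copies of a centered Gaussian vector $X$ with covariance $\Sigma$ in a separable Banach space. Koltchinskii and Lounici showed that $\mathbb E\|\hat\Sigma-\Sigma\|$ has order $\|\Sigma\|(\sqrt{\mathbf r/n}\vee \mathbf r/n)$, where $\mathbf r=(\mathbb E\|X\|)^2/\|\Sigma\|$. We show that $\mathbf r$ also controls how far the *distribution* of the error norm is from its limit. Let $\mathcal G$ be the Gaussian limit of $\sqrt n(\hat\Sigma-\Sigma)$. For the norm $\nu(A)=\sup_{\|u\|\le1}|\langle Au,u\rangle|$, there is a coupling with
$$\mathbb E\bigl|\nu(\hat\Sigma-\Sigma)-n^{-1/2}\nu(\mathcal G)\bigr|\lesssim\|\Sigma\|\,\frac{\mathbf r}{n},$$
and this order is optimal. For the operator norm and $\mathbf r\le n$, the same holds with $(\mathbf r/n)^{3/4}$ in place of $\mathbf r/n$. We also prove a Berry–Esseen bound of order $\sqrt{\mathbf r^3/n}$ for quadratic processes over arbitrary index sets. The bounds involve no dimension, entropy or geometric assumption on the space.

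## 1. Introduction

Throughout, $E$ is a separable Banach space and $X,X_1,\dots,X_n$ are i.i.d. centered Gaussian vectors in $E$, not identically zero. For $u\in E^*$, put
$$\Sigma u=\mathbb E\langle X,u\rangle X,\qquad \hat\Sigma u=\frac1n\sum_{j=1}^n\langle X_j,u\rangle X_j,\qquad \mathbf r=\mathbf r(\Sigma)=\frac{(\mathbb E\|X\|)^2}{\|\Sigma\|}.$$
For a symmetric operator $A:E^*\to E$ and a subset $U$ of the unit ball of $E^*$, let
$$\|A\|=\sup_{\|u\|,\|v\|\le1}|\langle Au,v\rangle|,\qquad \nu_U(A)=\sup_{u\in U}|\langle Au,u\rangle|.$$
We write $\nu$ when $U$ is the whole ball. By polarization, $\nu(A)\le\|A\|\le2\nu(A)$. In a Hilbert space the two norms coincide.

The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants, and $|\cdot|$ is the Euclidean norm. For real random variables, $d_W(\xi,\eta)$ is the least value of $\mathbb E|\xi-\eta|$ over all couplings. Equivalently,
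$$d_W(\xi,\eta)=\sup_{\mathrm{Lip}(\varphi)\le1}|\mathbb E\varphi(\xi)-\mathbb E\varphi(\eta)|=\int|\mathbb P\{\xi\le x\}-\mathbb P\{\eta\le x\}|\,dx .$$

**Definition 1.** The *Gaussian limit* $\mathcal G:E^*\to E$ is the centered Gaussian symmetric operator with
$$\mathbb E\langle\mathcal Gu,v\rangle\langle\mathcal Gu',v'\rangle=\langle\Sigma u,u'\rangle\langle\Sigma v,v'\rangle+\langle\Sigma u,v'\rangle\langle\Sigma v,u'\rangle .$$

One has $\mathbb E\|\mathcal G\|\asymp\|\Sigma\|\sqrt{\mathbf r}$. Thus the term $\|\Sigma\|\sqrt{\mathbf r/n}$ in the bound of Koltchinskii and Lounici [12] has the size predicted by the central limit theorem. We ask whether their bound is really an expansion. Is the error norm equal in distribution to $n^{-1/2}\|\mathcal G\|$, up to a remainder given by their second term, uniformly over all Banach spaces and all covariances?

We obtain the following answers.

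- For the norm $\nu$, the answer is yes:
$$d_W\bigl(\nu(\hat\Sigma-\Sigma),\,n^{-1/2}\nu(\mathcal G)\bigr)\lesssim\|\Sigma\|\,\mathbf r/n .$$
- For the operator norm and $\mathbf r\le n$,
$$d_W\bigl(\|\hat\Sigma-\Sigma\|,\,n^{-1/2}\|\mathcal G\|\bigr)\lesssim\|\Sigma\|(\mathbf r/n)^{3/4}.$$
This remainder is negligible whenever $\mathbf r=o(n)$. We do not know whether the exponent $3/4$ can be raised to $1$.
- The Kolmogorov distance between $\sqrt n\,\nu(\hat\Sigma-\Sigma)$ and $\nu(\mathcal G)$ tends to zero whenever $\mathbf r^3=o(n)$. For the operator norm this is false, even when $\mathbf r$ is bounded.

## 2. Main results

Our starting point is the following result.

**Theorem 1** (Koltchinskii and Lounici [12]). *We have $\mathbb E\|\hat\Sigma-\Sigma\|\asymp\|\Sigma\|(\sqrt{\mathbf r/n}\vee\mathbf r/n)$. If $\mathbf r\le n$ and $t\ge1$, then with probability at least $1-e^{-t}$ the norm $\|\hat\Sigma-\Sigma\|$ is within $C\|\Sigma\|(\sqrt{t/n}\vee t/n)$ of its mean.*

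More is known when $E$ is a Hilbert space. Leading constants were studied by Han [10] and by Bandeira, Cipolloni, Schröder and van Handel [1]. Lopes [15] obtained bootstrap approximations under eigenvalue decay. In dimension $d$, the whole Wishart matrix is close to a Gaussian matrix in total variation when $d^3=o(n)$ [2]. Extreme principal minors of the two ensembles are studied in [3, 7].

For general norms, the natural tool is the high-dimensional central limit theorem of Chernozhukov, Chetverikov and Kato [4]. Its sharp form for arbitrary covariances is recent (see also [11, 16]).

**Theorem 2** (Chernozhukov, Chetverikov, Kato and Koike [5, Corollary 2]). *Let $S$ be a normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^p$ whose coordinates have variance one and $\psi_1$-norm at most $K$. Let $g$ be a centered Gaussian vector with the same covariance. For every rectangle $A$,*
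$$|\mathbb P\{S\in A\}-\mathbb P\{g\in A\}|\lesssim Kn^{-1/2}\log(en)\log(ep)\,\mathbb E\|g\|_\infty .$$

The factor $\log(ep)$ cannot in general be replaced by a function of the Gaussian width $\mathbb E\|g\|_\infty$ [5]. In our problem $p$ would be the cardinality of a net of the dual ball, and $\mathbf r$ does not control how large that net must be. Giessing [9] replaces entropy assumptions by conditions on boundedness, continuity and the variance of the supremum.

Two examples show what a bound in terms of $\mathbf r$ alone must overcome. In both, $E$ is an $\ell_\infty$ space, so the operator norm is the largest absolute entry.

*The result is false for subgaussian vectors.* Let $X=(\varepsilon_0,\rho\varepsilon_1,\dots,\rho\varepsilon_N)$ with independent signs $\varepsilon_i$ and $\rho=(2\log N)^{-1/2}$. Its covariance has $\mathbf r(\Sigma)\asymp1$. Fix $n$ and let $N\to\infty$. Then $\sqrt n\|\hat\Sigma-\Sigma\|\le\rho\sqrt n\to0$. The Gaussian matrix with the same covariance as $\sqrt n(\hat\Sigma-\Sigma)$ contains $N$ independent $N(0,\rho^2)$ entries, so its norm is at least $1-o_{\mathbb P}(1)$.

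*The operators themselves cannot be coupled.* Let $X$ be standard Gaussian in $\ell_\infty^d$ and $n=\lfloor d^{1/3}\rfloor$, so $\mathbf r\asymp\log d$. Round the data to a grid of mesh $d^{-3}$. With probability tending to one, this places $\sqrt n(\hat\Sigma-\Sigma)$ within distance $1$ of a fixed set of $\exp(O(nd\log d))$ matrices. The operator $\mathcal G$ falls in any given ball of radius $\sqrt{\log d}$ with probability at most $\exp(-d^{3/2-o(1)})$. Hence, in every coupling, $\|\sqrt n(\hat\Sigma-\Sigma)-\mathcal G\|\ge\sqrt{\log d}-1\asymp\mathbb E\|\mathcal G\|$ with probability tending to one.

We now set up the proofs. Write $X=\sum_kg_kx_k$ with $x_k\in E$ and independent standard normal $g_k$, and truncate the series after $d$ terms. As $d\to\infty$, the quantities $\|\Sigma\|$ and $\mathbf r$ converge, and $\hat\Sigma-\Sigma$ converges in $L_1$. By Chevet's inequality [6], the Gaussian limits also converge in $L_1$, which constructs $\mathcal G$. So it suffices to treat finite sums. (Bounds on distribution functions pass to the limit at continuity points, and then everywhere by right continuity.)

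Normalize $\|\Sigma\|=1$ and put
$$T=\{(\langle x_k,u\rangle)_{k\le d}:\|u\|\le1\}\subset\mathbb R^d,\qquad w=2\sqrt{\mathbf r}\ge1 .$$
The set $T$ is compact, convex and symmetric, with radius $1$ and Gaussian width $w/2$. Let $Z\in\mathbb R^{n\times d}$ and $Z'\in\mathbb R^{d\times d}$ be independent standard Gaussian matrices. Then $\sqrt n(\hat\Sigma-\Sigma)$ and $\mathcal G$ are represented by the bilinear forms on $T\times T$ with matrices
$$W=\frac{Z^\top Z-nI}{\sqrt n},\qquad G=\frac{Z'+Z'^\top}{\sqrt2}.$$
We keep the notation $\|\cdot\|$ and $\nu$ for their suprema over $T\times T$ and over its diagonal.

Three known facts will be used. First, Chevet's inequality gives
$$\mathbb E\sup\{|G(s,t)|:s,t\in T,\ |s|,|t|\le\rho\}\lesssim\rho w. \tag{2.1}$$
For a unit vector $t\in T$, the covariance of $Gt$ dominates $I$, so $\mathbb E\|G\|\asymp w$. Second, the matrix deviation inequality [14] states that
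$$\mathbb E\sup_{t\in T}\bigl||Zt|-\sqrt n|t|\bigr|\lesssim w. \tag{2.2}$$
Third, let $g$ be a centered Gaussian vector, $q$ a seminorm and $v$ a fixed vector. Anderson's inequality and Latała's small ball estimate [13] give
$$\mathbb P\{q(g+v)\le x\}\lesssim x/\mathbb Eq(g). \tag{2.3}$$
We also need the majorizing measure theorem.

**Theorem 3** (Talagrand [19]). *A finite subset $I$ of a Euclidean space with Gaussian width at most $w$ has an increasing sequence of partitions $\mathcal A_k$ with $\mathcal A_0=\{I\}$, $\operatorname{card}\mathcal A_k\le2^{2^k}$ and*
$$\max_{i\in I}\sum_{k\ge0}2^{k/2}\operatorname{diam}\mathcal A_k(i)\lesssim w,$$
*where $\mathcal A_k(i)$ is the cell containing $i$.*

Our first result concerns the operator norm.

**Theorem 4.** *For all $E$, $\Sigma$ and $n$,*
$$d_W\bigl(\|\hat\Sigma-\Sigma\|,\ n^{-1/2}\|\mathcal G\|\bigr)\lesssim\|\Sigma\|\Bigl(\Bigl(\frac{\mathbf r}n\Bigr)^{3/4}\vee\frac{\mathbf r}n\Bigr).$$

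*Proof.* For $n\le w^2$ this follows from Theorem 1 and (2.1), so assume $n\ge w^2$. We use interpolation with a Stein kernel, as in [18]. The kernel is chosen so that, along each chain, we integrate by parts only in the small increment.

By approximation, we may replace $T\times T$ by $I=T_0\times T_0\subset\mathbb R^{2d}$, where $T_0\subset T$ is finite and symmetric. For $i=(s_i,t_i)\in I$, write $W_i=W(s_i,t_i)$ and $G_i=G(s_i,t_i)$. We must compare $\max_iW_i$ with $\max_iG_i$.

*Partitions.* Take $\mathcal A_k$ from Theorem 3. We may assume that $\mathcal A_m$ consists of singletons for some $m$. Put $\delta_k(i)=\operatorname{diam}\mathcal A_k(i)+2^{-k}$ and $\tau_k(i)=\sum_{l\ge k}\delta_l(i)$. Changing the order of summation gives
$$\sum_{k\ge0}2^{k/2}\tau_k(i)\lesssim w. \tag{2.4}$$

For $l\ge1$, fix a point $(s_A,t_A)$ in each $A\in\mathcal A_l$. Split $A$ according to the values, rounded to a grid of mesh $4^{-l}$, of the four inner products of $s_i,t_i$ with $s_A,t_A$. Let $\mathcal P_k$ be the common refinement of these partitions for $l\le k$, and let $\mathcal P_0=\{I\}$. Then $\log\operatorname{card}\mathcal P_k\lesssim2^k+k^2\lesssim2^k$, and $\delta_k$ is constant on each cell of $\mathcal P_k$.

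Let $y$ be the difference of the first components, or of the second components, of two points of $\mathcal P_l(i)$. We claim that
$$|\langle y,s_j\rangle|+|\langle y,t_j\rangle|\lesssim\delta_l(i)\delta_k(i)\qquad\text{for }k\le l,\ j\in\mathcal P_k(i). \tag{2.5}$$
For $l=0$ this holds because $\delta_0\ge1$. For $l\ge1$ and $A=\mathcal A_l(i)$, we have $|\langle y,s_A\rangle|\le4^{-l}$ and $|\langle y,s_j-s_A\rangle|\le\delta_l(i)\delta_k(i)$, and likewise for $t_j$.

*The kernel.* Choose a representative in each cell, and let $(s^l,t^l)$ be that of $\mathcal P_l(i)$. Since $W$ is symmetric,
$$W_i=W(s^0,t^0)+\sum_{l=0}^{m-1}\bigl[W(s^{l+1}-s^l,\,t^{l+1})+W(t^{l+1}-t^l,\,s^l)\bigr]=:\sum_{(y,z)\in\mathcal C(i)}W(y,z).$$
Here every $z$ lies in $T$. The same decomposition holds for $G_i$.

Gaussian integration by parts along the vector field $Z\mapsto Zzy^\top$ shows that, for $\psi=\psi((W_j)_{j\in I})$ smooth with bounded gradient,
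$$\mathbb E\,W(y,z)\psi=\mathbb E\sum_j\partial_j\psi\,\bigl[\langle y,s_j\rangle S(z,t_j)+\langle y,t_j\rangle S(z,s_j)\bigr],$$
where $S(z,t)=\langle z,t\rangle+W(z,t)/\sqrt n$. For $G$ the same formula holds with $\langle z,t\rangle$ in place of $S(z,t)$. Therefore, for smooth $\Psi$ with bounded first and second derivatives,
$$\frac d{d\theta}\mathbb E\Psi(W\sin\theta+G\cos\theta)=\sin\theta\cos\theta\ \mathbb E\sum_{i,j}\partial_{ij}\Psi\ \Delta_{ij}, \tag{2.6}$$
where
$$\Delta_{ij}=n^{-1/2}\sum_{(y,z)\in\mathcal C(i)}\bigl[\langle y,s_j\rangle W(z,t_j)+\langle y,t_j\rangle W(z,s_j)\bigr].$$

Put $\kappa=\|W\|/\sqrt n$. Then $|\Delta_{ij}|\lesssim\kappa\tau_0(i)\lesssim\kappa w$. If $i,i',j$ lie in one cell of $\mathcal P_k$, the chains of $i$ and $i'$ differ only in terms with $l\ge k$. So (2.5) gives
$$|\Delta_{ij}-\Delta_{i'j}|\lesssim\kappa\,\delta_k(i)\bigl(\tau_k(i)+\tau_k(i')\bigr). \tag{2.7}$$

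*Smoothing.* We use the nested soft maximum familiar from nested logit models and Ruelle cascades. Fix $h>0$. At level $m$, set $F_{\{i\}}(x)=x_i$. For $P\in\mathcal P_k$ with $k<m$, set
$$F_P=\beta_P^{-1}\log\sum_{P'}e^{\beta_PF_{P'}},\qquad\beta_P=\frac{2^{k/2}}{h\,\delta_k(P)},$$
where $P'$ runs over the cells of $\mathcal P_{k+1}$ inside $P$. Let $F$ be the function at level $0$. By (2.4),
$$0\le F(x)-\max_ix_i\le\max_i\sum_{k<m}\frac{\log\operatorname{card}\mathcal P_{k+1}}{\beta_{\mathcal P_k(i)}}\lesssim hw .$$

The gradient $\mu=\nabla F$ is a probability vector, and $\mu_P=\nabla F_P$ is $\mu$ conditioned on $P$. Differentiating the recursion gives
$$\nabla^2F=\frac12\sum_{k<m}\sum_{P\in\mathcal P_k}\mu(P)\beta_P\sum_{P',P''}\mu_P(P')\mu_P(P'')\,(\mu_{P'}-\mu_{P''})^{\otimes2}.$$
By (2.7), the pairing of $(\mu_{P'}-\mu_{P''})^{\otimes2}$ with $\Delta$ is at most $C\kappa\delta_k(P)\int\tau_k\,d(\mu_{P'}+\mu_{P''})$ in absolute value. Hence
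$$\Bigl|\sum_{i,j}\partial_{ij}F\,\Delta_{ij}\Bigr|\lesssim\frac\kappa h\int\sum_k2^{k/2}\tau_k\,d\mu\lesssim\frac{\kappa w}h .$$

A 1-Lipschitz function is within $h$ of a smooth $\varphi$ with $|\varphi'|\le1$ and $|\varphi''|\lesssim1/h$. Apply (2.6) to $\Psi=\varphi\circ F$. The term containing $\varphi''$ is also $O(\kappa w/h)$, and $\mathbb E\kappa\lesssim w/\sqrt n$ by Theorem 1. Thus
$$d_W(\|W\|,\|G\|)\lesssim hw+\frac{w^2}{h\sqrt n}.$$
Take $h^2=w/\sqrt n$ and divide by $\sqrt n$. ∎

For quadratic forms, the loss caused by smoothing can be removed entirely. Call $U$ *flat* if $\langle\Sigma u,u\rangle\ge\|\Sigma\|/2$ for all $u\in U$.

**Theorem 5.** *For all $E$, $\Sigma$ and $n$,*
$$d_W\bigl(\nu(\hat\Sigma-\Sigma),\ n^{-1/2}\nu(\mathcal G)\bigr)\lesssim\|\Sigma\|\,\frac{\mathbf r}n .$$
*The same holds for $\nu_U$ when $U$ is flat.*

**Theorem 6.** *For every subset $U$ of the unit ball of $E^*$ and every $x>0$,*
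$$\bigl|\mathbb P\{\sqrt n\,\nu_U(\hat\Sigma-\Sigma)\le x\}-\mathbb P\{\nu_U(\mathcal G)\le x\}\bigr|\lesssim\Bigl(1\vee\frac{\|\Sigma\|\sqrt{\mathbf r}}x\Bigr)^3\sqrt{\frac{\mathbf r^3}n}.$$
*When $U$ is flat, the first factor on the right can be omitted.*

These two theorems are proved in Section 3. We first record some consequences. The first identifies the leading constant in Theorem 1 and gives a Gaussian center for its concentration inequality.

**Corollary 1.** *If $\mathbf r\le n$, then*
$$\frac{\sqrt n\,\mathbb E\|\hat\Sigma-\Sigma\|}{\mathbb E\|\mathcal G\|}=1+O\Bigl(\Bigl(\frac{\mathbf r}n\Bigr)^{1/4}\Bigr),\qquad \frac{\sqrt n\,\mathbb E\nu(\hat\Sigma-\Sigma)}{\mathbb E\nu(\mathcal G)}=1+O\Bigl(\sqrt{\frac{\mathbf r}n}\Bigr).$$
*Moreover, for $t\ge1$, with probability at least $1-e^{-t}$,*
$$\Bigl|\|\hat\Sigma-\Sigma\|-\frac{\mathbb E\|\mathcal G\|}{\sqrt n}\Bigr|\lesssim\|\Sigma\|\Bigl(\Bigl(\frac{\mathbf r}n\Bigr)^{3/4}\vee\sqrt{\frac tn}\vee\frac tn\Bigr).$$

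*Proof.* Combine Theorems 1, 4 and 5 with $\mathbb E\|G\|\asymp w$. ∎

**Corollary 2.** *The Kolmogorov distance between $\sqrt n\,\nu(\hat\Sigma-\Sigma)$ and $\nu(\mathcal G)$ is $O((\mathbf r^3/n)^{1/8})$.*

*Proof.* We may assume $\epsilon=(\mathbf r^3/n)^{1/8}\le1$. For $x\ge\epsilon w$, apply Theorem 6. At $x=\epsilon w$, and hence below it, both distribution functions are $O(\epsilon)$ by (2.3) and Theorem 6. ∎

**Corollary 3.** *Let $S$ be any subset of the Euclidean unit sphere, and let $w_S=\mathbb E\sup_{t\in S}|\langle g,t\rangle|$ with $g$ standard normal. The rescaled distortion $\sqrt n\sup_{t\in S}\bigl||Zt|^2/n-1\bigr|$ of a Gaussian random projection is within $O(w_S^2/\sqrt n)$ of $\sup_{t\in S}|G(t,t)|$ in $d_W$, and within $O(w_S^3/\sqrt n)$ in Kolmogorov distance.*

*Proof.* Take $E=C(\bar S)$ and $X=\langle g,\cdot\rangle$. The point evaluations form a flat set. ∎

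The following examples show the limits of these results.

*The order $\mathbf r/n$ in Theorem 5 is optimal.* Let $E$ be Euclidean $\mathbb R^d$, $\Sigma=I$ and $d/n\to y>0$. The classical limits for extreme eigenvalues give $\nu(\hat\Sigma-\Sigma)\to2\sqrt y+y$ and $n^{-1/2}\nu(\mathcal G)\to2\sqrt y$, while $\mathbf r/n\to y$.

*The threshold $\mathbf r^3=o(n)$ in Theorem 6 is optimal.* Let $E=\ell_\infty^d$ and $\Sigma=I$, and let $U$ consist of the coordinate functionals. Suppose $(\log d)^3\asymp n$, and define $v$ by $\mathbb P\{|g_1|>v\}=1/d$. Cramér's moderate deviation theorem gives
$$d\,\mathbb P\{|\chi_n^2-n|>v\sqrt{2n}\}=\cosh\bigl(\sqrt2v^3/(3\sqrt n)\bigr)+o(1).$$
The right side stays above $1+c$ for some $c>0$. By independence of the coordinates, the two distribution functions stay apart at $x=\sqrt2v$.

*Corollary 2 fails for the operator norm.* Let $X=(g_0,\rho g_1,\dots,\rho g_N)\in\ell_\infty^{N+1}$ with $\rho=(2\log N)^{-1/2}$, so $\mathbf r\asymp1$. Fix $n\ge2$ and let $N\to\infty$. In distribution,
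$$\|\mathcal G\|\to\sqrt2|g_0|\vee1,\qquad\sqrt n\|\hat\Sigma-\Sigma\|\to n^{-1/2}\bigl(|\chi_n^2-n|\vee\chi_n\vee1\bigr).$$
The first limit has an atom at $1$ whose mass does not depend on $n$. The second has no atom there.

## 3. Proof of the bounds for quadratic forms

We interpolate between $G(u,u)$ and the length $|Zu|$, rather than its square. Two integrations by parts then reduce the error to terms in which one, two or three *distinct* constraints are active. Each term is dominated by the Gram determinant of the corresponding normals. A change of variables sums these determinants without any reference to the number of constraints.

We may assume $n\ge C_0w^2$ for a large constant $C_0$. Otherwise Theorem 6 is trivial, and Theorem 5 follows from Theorem 1 and (2.1). Put $\omega=(Z,Z')$ and
$$L=w+\sup_{t\in T}\bigl||Zt|-\sqrt n|t|\bigr|+\sup_{t\in T\setminus\{0\}}\frac{|G(t,t)|}{|t|}.$$
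The supremum of $|G(t,t)|$ over $t\in T$ with $|t|\le2^{-k}$ has mean $O(2^{-k}w)$ by (2.1), and standard deviation $O(4^{-k})$ by Gaussian concentration. So the last term in $L$ has mean $O(w+\sum_k2^{-k})$. With (2.2), this gives $\mathbb EL\lesssim w$. Since $L$ is 3-Lipschitz in $\omega$,
$$\mathbb EL^6\lesssim w^6. \tag{3.1}$$

Let $\rho_0=C_1w/\sqrt n$, where $C_1$ is a large constant and $C_0$ is chosen afterwards so that $\rho_0$ is small. Vectors shorter than $\rho_0$ are negligible:
$$\mathbb E\sup_{t\in T,\,|t|<\rho_0}\bigl(|W(t,t)|+|G(t,t)|\bigr)\le\mathbb E\bigl(3\rho_0L+L^2/\sqrt n\bigr)\lesssim w^2/\sqrt n. \tag{3.2}$$

Fix a finite set $T_0\subset T$ of vectors of length at least $\rho_0$. List each of them twice as $\rho_ju_j$ with $|u_j|=1$, once with sign $\sigma_j=1$ and once with $\sigma_j=-1$. Write $W_j=W(u_j,u_j)$ and $G_j=G(u_j,u_j)$. The quantities to be compared are $\nu_0(W)$ and $\nu_0(G)$, where $\nu_0(v)=\max_j\rho_j^2|v_j|$. Set
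$$r_j=|Zu_j|,\qquad y_j=Zu_j/r_j,\qquad Y_j=2(r_j-\sqrt n),\qquad e_j=y_j\otimes u_j,\qquad f_j=u_j\otimes u_j,$$
$$R_{ij}=\langle u_i,u_j\rangle,\qquad Q_{ij}=\langle y_i,y_j\rangle,\qquad\gamma_{ij}=1-Q_{ij}R_{ij}=\tfrac12|e_i-e_j|^2 .$$
Then $\nabla_ZY_j=2e_j$ and $\nabla_{Z'}G_j=\sqrt2f_j$.

Define the event and the cutoff
$$\Omega=\Bigl\{\max_j|r_j-\sqrt n|<\frac{\sqrt n}2\Bigr\},\qquad\chi=1\wedge\Bigl(2-\frac4{\sqrt n}\max_j|r_j-\sqrt n|\Bigr)_+ .$$
The function $\chi$ vanishes off $\Omega$ and is $4/\sqrt n$-Lipschitz. For $C_1$ large, (2.2) gives $\mathbb E\max_j|r_j-\sqrt n|\le\sqrt n/8$. Hence $\mathbb P\{\chi<1\}\le e^{-n/128}$.

On $\Omega$ we have $Y_j=\varphi(W_j)$, where $\varphi(v)=2\sqrt n\bigl(\sqrt{1+v/\sqrt n}-1\bigr)$ for $-3/4\le v/\sqrt n\le5/4$. Extend $\varphi$ to $\mathbb R$ by its tangent lines. Then $2/3\le\varphi'\le2$ and $|\varphi(v)-v|\lesssim v^2/\sqrt n$.

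For $x>0$ and $\theta\in[0,\pi/2]$, put $a=\sin\theta$, $b=\cos\theta$ and
$$V_j=aY_j+bG_j,\qquad x_j=\Bigl(1-\frac{2\theta}\pi\Bigr)\frac x{\rho_j^2}+\frac{2\theta}\pi\,\sigma_j\varphi\Bigl(\frac{\sigma_jx}{\rho_j^2}\Bigr).$$
The thresholds $x_j$ vanish at $x=0$ and satisfy
$$\frac2{3\rho_j^2}\le\frac{\partial x_j}{\partial x}\le\frac2{\rho_j^2},\qquad\Bigl|\frac{\partial x_j}{\partial\theta}\Bigr|\lesssim\frac{x_j^2}{\sqrt n}. \tag{3.3}$$
The event $\{\sigma_jV_j\le x_j\text{ for all }j\}$ equals $\{\nu_0(G)\le x\}$ at $\theta=0$. At $\theta=\pi/2$ it coincides on $\Omega$ with $\{\nu_0(W)\le x\}$.

We replace its indicator by the logistic function also used in [5]:
$$\Phi=\mu_0=\Bigl(1+\sum_je^{\beta(\sigma_jV_j-x_j)}\Bigr)^{-1},\qquad\mu_j=\mu_0\,e^{\beta(\sigma_jV_j-x_j)}.$$
Eventually $\beta\to\infty$. Write $\partial_j$ for the derivative in $V_j$. For a set $J$ of $k$ distinct indices,
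$$|\partial_J\Phi|=k!\,\beta^k\mu_0\prod_{j\in J}\mu_j. \tag{3.4}$$
Let $\rho_J=\min_{j\in J}\rho_j$, and let $D_J$ be the Gram determinant of the vectors $\tilde e_j=(\sqrt a\,e_j,\sqrt b\,f_j)$, $j\in J$.

The first lemma contains the cancellation on which the proof rests.

**Lemma 1.** *For a set $J$ of three indices, let*
$$K_J=\sum_{(i,j,k)}R_{ij}(Q_{jk}-Q_{ij}Q_{ik})(R_{ik}-R_{ij}R_{jk}),$$
*summed over the six orderings of $J$. Then $|K_J|\lesssim A^2$, where $A$ is the area of the triangle with vertices $e_j$, $j\in J$.*

*Proof.* Let $J=\{1,2,3\}$. For $z=(z_{12},z_{13},z_{23})$, put
$$\alpha_i(z)=z_{ij}+z_{ik}-z_{jk},\qquad\mathcal H(z)=\sum_{i<j}\alpha_i(z)\alpha_j(z).$$
By Heron's formula, $\mathcal H(z)$ is four times the squared area of a triangle with squared sides $2z_{ij}$. The $e_j$ are unit vectors, so their circumradius is at most $1$. This gives
$$4A^2=\mathcal H(\gamma)\ge2\gamma_{12}\gamma_{13}\gamma_{23}. \tag{3.5}$$

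Put $p=1-R$, $q=1-Q$ and $z=p+q$, entrywise. The numbers $2z_{ij}$ are the squared distances between the points $(y_j,u_j)$. Changing the sign of a pair $(y_j,u_j)$ affects neither $K_J$ nor $e_j$. We may therefore assume that $\gamma_{13}$ is the largest of the $\gamma_{ij}$, and that $Q+R\ge0$ on the edges $12$ and $23$.

On these two edges $QR\le((Q+R)/2)^2\le(Q+R)/2$, so $z\le2\gamma$. On the third, $z_{13}\le2(z_{12}+z_{23})\le8\gamma_{13}$. By (3.5),
$$z_{12}z_{13}z_{23}\lesssim A^2. \tag{3.6}$$

Now let $P$ be a fixed polynomial in the six variables $p_{ij},q_{ij}$ such that:

- it is invariant under permutations of the indices;
- all its monomials have degree at least three;
- it vanishes on the subspace $p_{23}=q_{23}=0$, $p_{12}=p_{13}$, $q_{12}=q_{13}$.

We claim that $|P|\lesssim z_{12}z_{13}z_{23}$. For this claim, relabel so that $z_{23}$ is the smallest. Then $z_{13}\asymp z_{12}=:s\le4$. Each monomial containing $p_{23}$ or $q_{23}$ is $O(s^2z_{23})$.

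The remaining monomials form a polynomial $g(v,v')$ in $v=(p_{12},q_{12})$ and $v'=(p_{13},q_{13})$. It is symmetric and vanishes on the diagonal $v=v'$, so its gradient vanishes there too. Its second derivatives are $O(s)$ on the relevant range, so $|g|\lesssim s|v-v'|^2$. The triangle inequality for $\sqrt p$ and $\sqrt q$ gives $|v-v'|^2\lesssim sz_{23}$. This proves the claim.

As polynomials in $p$ and $q$, both $K_J$ and $\mathcal H(\gamma)=\mathcal H(p+q-pq)$ are permutation invariant and vanish on the above subspace. The same is then true of their homogeneous parts. Their lowest order parts are quadratic, and equal respectively
$$K^{(2)}=\sum_{i\ne j}\alpha_i(q)\alpha_j(p)=\mathcal H(z)-\mathcal H(p)-\mathcal H(q)\qquad\text{and}\qquad\mathcal H(z).$$
By the claim and (3.6),
$$|K_J-K^{(2)}|+|\mathcal H(\gamma)-\mathcal H(z)|\lesssim A^2.$$
Orthogonal projections do not increase area, so $0\le\mathcal H(p),\mathcal H(q)\le\mathcal H(z)$. Hence $|K^{(2)}|\le\mathcal H(z)\lesssim A^2$. ∎

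**Lemma 2.** *For $0<\theta<\pi/2$,*
$$\Bigl|\frac d{d\theta}\mathbb E\chi\Phi\Bigr|\lesssim\frac1{\sqrt n}\,\mathbb E\,\mathbf 1_\Omega\Bigl[\sum_jx_j^2|\partial_j\Phi|+\sum_{1\le|J|\le3}\Bigl(\frac L{\rho_J}\Bigr)^{3-|J|}D_J\,|\partial_J\Phi|\Bigr].$$

*Proof.* We begin with three bounds on the determinants:
$$D_{\{j\}}\ge1,\qquad D_{\{i,j\}}\ge ab\,\gamma_{ij},\qquad D_J\gtrsim a^2b\,|K_J|\quad(|J|=3). \tag{3.7}$$
The first says that $a+b\ge1$. The second follows from
$$D_{\{i,j\}}=\bigl(a\gamma_{ij}+b(1-R_{ij}^2)\bigr)\bigl(a(1+Q_{ij}R_{ij})+b(1+R_{ij}^2)\bigr).$$
For the third, write $D_J=4\tilde A^2h^2$, where $\tilde A$ is the area of the triangle $(\tilde e_j)_{j\in J}$ and $h$ is the distance from its affine hull to the origin. Projection onto the first component gives $\tilde A\ge aA$. An affine combination of three $f_j$ has trace $1$ and rank at most $3$, so $h^2\ge b/3$. Now apply Lemma 1.

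For a vector field $\Xi$ in the variable $Z$, put $\delta(\Xi)=\langle Z,\Xi\rangle-\operatorname{div}\Xi$, so that $\mathbb E\,\delta(\Xi)\psi=\mathbb E\langle\Xi,\nabla_Z\psi\rangle$. The fields below are smooth on the support of $\chi$.

*First integration by parts.* We have
$$\xi_j:=\delta(e_j)=r_j-\frac{n-1}{r_j},\qquad Y_j-\xi_j=\frac{(r_j-\sqrt n)^2-1}{r_j}.$$
On $\Omega$, the last expression is $O(L^2/(\rho_j^2\sqrt n))$.

The derivative of $\mathbb E\chi\Phi$ is $\mathbb E\chi\sum_j\partial_j\Phi\,(bY_j-aG_j-\sigma_j\partial_\theta x_j)$. Replace $Y_j$ by $\xi_j$, and integrate $\xi_j$ and $G_j$ by parts. The replacement error, the term containing $\nabla\chi$ and, by (3.3), the threshold term are all covered by the one-index terms in the lemma. What remains is
$$2ab\ \mathbb E\chi\sum_{i\ne j}\partial_{ij}\Phi\ R_{ij}(Q_{ij}-R_{ij}). \tag{3.8}$$

*Second integration by parts.* Fix $i\ne j$, and write $Q,R,\gamma,\rho$ for $Q_{ij},R_{ij},\gamma_{ij},\rho_{\{i,j\}}$. Consider the field
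$$\Xi=(y_j-Qy_i)\otimes(u_i-Ru_j).$$
It satisfies $|\Xi|^2=(1-Q^2)(1-R^2)\le\gamma^2$ and
$$\langle\Xi,e_k\rangle=(Q_{jk}-QQ_{ik})(R_{ik}-RR_{jk}).$$
The last expression vanishes for $k=i$ and for $k=j$.

Next, $\langle Z,\Xi\rangle=-r_jR(1-Q^2)$. The field leaves $Zu_j$ fixed and moves $Zu_i$ with velocity $(1-R^2)(y_j-Qy_i)$, so $\operatorname{div}\Xi=-(n-1)Q(1-R^2)/r_i$. Since $1-Q^2$ and $1-R^2$ are at most $2\gamma$, on $\Omega$ we get
$$\delta(\Xi)=\frac{n-1}{r_i}Q(1-R^2)-r_jR(1-Q^2)=\sqrt n\,(Q-R)(2-\gamma)+O(\gamma L/\rho).$$

Because $\rho(u_i-u_j)/2\in T$, we have $\bigl||Z(u_i-u_j)|-\sqrt n|u_i-u_j|\bigr|\le2L/\rho$. Also $|Zu_k-\sqrt ny_k|\le L/\rho$ for $k=i,j$. Hence $\bigl||y_i-y_j|-|u_i-u_j|\bigr|\le4L/(\rho\sqrt n)$, and so $\sqrt n|Q-R|\le8L/\rho$. It follows that
$$2\sqrt n\,(Q-R)=\delta(\Xi)+O(\gamma L/\rho).$$

Substitute this in (3.8) and integrate $\delta(\Xi)$ by parts. By the second bound in (3.7), the remainder and the term containing $\nabla\chi$ are covered by the terms with $|J|=2$. We are left with
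$$\frac{2a^2b}{\sqrt n}\ \mathbb E\chi\sum_{|J|=3}K_J\,\partial_J\Phi,$$
and the third bound in (3.7) finishes the proof. ∎

The next lemma is a smooth form of the normal cone argument of Nazarov [17]. Related bounds for Gaussian measures of faces and boundary layers appear in [5, 8]. Here the faces are curved and the region need not be convex.

**Lemma 3.** *Let $0<\theta<\pi/2$ and $\lambda\ge1$, and let $I$ be a set of indices. Let $\mathcal E\subset\Omega$ be an event on which $|r_j-\sqrt n|+|G_j|\le\lambda$ for all $j\in I$. Then, for $k=1,2,3$,*
$$\mathbb E\,\mathbf 1_{\mathcal E}\sum_{J\subset I,\,|J|=k}D_J|\partial_J\Phi|\lesssim\lambda^k\ \mathbb P\{\operatorname{dist}(\omega,\mathcal E)\le2/\lambda\}.$$

*Proof.* Deleting the indices outside $I$ from the definition of $\Phi$ increases (3.4), so we may assume that all sums run over $I$. Put $\eta=1/\lambda$.

For $z\in\mathbb R^n$, let $\psi(z)=|z|$ if $|z|\ge\sqrt n/2$, and $\psi(z)=|z|^2/\sqrt n+\sqrt n/4$ otherwise. Then $|\nabla\psi|\le1$, $\nabla\psi$ is Lipschitz, and the eigenvalues of $\nabla^2\psi$ lie in $[0,2/\sqrt n]$. In the definition of $V_j$, replace $r_j$ by $\psi(Zu_j)$. This changes nothing on $\Omega$.

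Let $F=-\beta^{-1}\log\Phi$, viewed as a function of $\omega$. Let $M$ multiply the $Z$ component by $\eta/(2a)$ and the $Z'$ component by $\eta/b$. Define the Lipschitz map
$$\Theta(\omega)=\omega+M\nabla F(\omega)=\omega+\eta\sum_j\mu_j\sigma_j\bigl(\nabla\psi(Zu_j)\otimes u_j,\ \sqrt2f_j\bigr).$$
It moves each point by at most $2\eta$.

Almost everywhere, $M^{1/2}\nabla^2F\,M^{1/2}=B+H$. Here $H$ is the positive semidefinite part obtained by differentiating the weights $\mu_j$, and
$$B=\eta\sum_j\mu_j\sigma_j\,\nabla^2\psi(Zu_j)\otimes u_ju_j^\top$$
acts on the $Z$ component. The operator norm of $B$ is at most $2/\sqrt n\le1/2$, and its Hilbert–Schmidt norm is at most $2$. Thus $M^{-1}\Theta$ is the gradient of a strictly convex function, and $\Theta$ is injective. Its Jacobian is
$$\det(\mathrm{Id}+B+H)\ge\det(\mathrm{Id}+B)\det\bigl(\mathrm{Id}+\tfrac23H\bigr)\ge e^{\operatorname{tr}B-4}\det\bigl(\mathrm{Id}+\tfrac23H\bigr).$$

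On $\mathcal E$ we have $\operatorname{tr}B=\eta\sum_j\mu_j\sigma_j(n-1)/r_j$ and $|\xi_j|\le3|r_j-\sqrt n|+1$. Therefore
$$\langle\omega,\Theta(\omega)-\omega\rangle-\operatorname{tr}B=\eta\sum_j\mu_j\sigma_j(\xi_j+G_j)=O(1).$$
The change of variables formula for the Gaussian density now gives
$$\mathbb P\{\operatorname{dist}(\omega,\mathcal E)\le2\eta\}\gtrsim\mathbb E\,\mathbf 1_{\mathcal E}\det\bigl(\mathrm{Id}+\tfrac23H\bigr).$$

On $\Omega$, the matrix $H$ is $2\eta\beta$ times the covariance of a vector that equals $v_j=\sigma_j\tilde e_j$ with probability $\mu_j$, and $v_0=0$ with probability $\mu_0$. By the Cauchy–Binet formula, the $k$th elementary symmetric function of the eigenvalues of this covariance is
$$\sum_{j_0<\dots<j_k}\mu_{j_0}\cdots\mu_{j_k}\,\bigl|(v_{j_1}-v_{j_0})\wedge\dots\wedge(v_{j_k}-v_{j_0})\bigr|^2 .$$
Keeping only the terms with $j_0=0$, we get
$$\det\bigl(\mathrm{Id}+\tfrac23H\bigr)\ge(\eta\beta)^k\mu_0\sum_{|J|=k}D_J\prod_{j\in J}\mu_j .$$
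In view of (3.4), this proves the lemma. ∎

*Summation over scales.* Let $\rho$ run over $1,\frac12,\frac14,\dots$ and $\ell$ over $2w,4w,8w,\dots$, and put $\lambda=2\ell/\rho$. Define
$$I_\rho=\{j:\rho/2<\rho_j\le\rho\},\qquad m_\rho=\max_{j\in I_\rho}(\sigma_jV_j-x_j),$$
omitting those $\rho$ for which $I_\rho$ is empty. Let
$$\mathcal E_{\rho,\ell}=\Omega\cap\Bigl\{\frac\ell2\le L<\ell,\quad\max_j(\sigma_jV_j-x_j)\le\frac1\lambda,\quad m_\rho\ge-\frac1\lambda\Bigr\}.$$

Consider the terms of Lemma 2 with $\rho/2<\rho_J\le\rho$, on the event $\Omega\cap\{\ell/2\le L<\ell\}$. Such a set $J$ meets $I_\rho$. So off $\mathcal E_{\rho,\ell}$,
$$\mu_0\prod_{j\in J}\mu_j\le e^{-\beta/\lambda}\le e^{-\beta\rho_0/(4L)}\lesssim\Bigl(\frac{L}{\beta\rho_0}\Bigr)^4 .$$
By (3.1) and (3.4), the total contribution of these parts tends to zero as $\beta\to\infty$, uniformly in $\theta$, for fixed $T_0$ and $x$.

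On $\mathcal E_{\rho,\ell}$, the hypothesis of Lemma 3 holds with $I=\{j:\rho_j>\rho/2\}$. Moreover, some $j\in I_\rho$ has $x_j\le|V_j|+1\le3\lambda$. By (3.3), this implies
$$x\le9\rho\ell,\qquad x_j\lesssim\lambda\ \text{ for all }j\in I_\rho,\qquad\nu_0(V)\le2x+1/\lambda\lesssim\rho\ell .$$
Each $V_j$ is 2-Lipschitz in $\omega$, and $L\ge1$ is 3-Lipschitz. Hence the $2/\lambda$-neighborhood of $\mathcal E_{\rho,\ell}$ is contained in
$$\mathcal B_{\rho,\ell}=\{|m_\rho|\le5/\lambda,\ \ \nu_0(V)\le C\rho\ell,\ \ \ell\le5L\}.$$

Combine Lemmas 2 and 3, integrate over $\theta$, and let $\beta\to\infty$. We obtain
$$\bigl|\mathbb P\{\nu_0(W)\le x\}-\mathbb P\{\nu_0(G)\le x\}\bigr|\lesssim\epsilon(x)+\frac1{\sqrt n}\int_0^{\pi/2}\sum_{\rho,\ell:\ x\le9\rho\ell}\Bigl(\frac\ell\rho\Bigr)^3\mathbb P(\mathcal B_{\rho,\ell})\,d\theta, \tag{3.9}$$
where $\epsilon(x)=\mathbb P\{\chi<1,\ \nu_0(W)\vee\nu_0(G)>x\}$.

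*Proof of Theorem 6.* In $\mathcal B_{\rho,\ell}$, keep only the condition $\ell\le5L$. The sum in (3.9) is then $O(\mathbb EL^6/x^3)=O(w^6/x^3)$, and $\epsilon(x)\le e^{-n/128}$.

Let $T_0$ increase to a dense subset of the image of $U$ in $T$, with the vectors shorter than $\rho_0$ removed. By (3.2) and Markov's inequality, restoring those vectors changes each probability by $O(w^2/(x\sqrt n))$. This proves the first assertion.

If $U$ is flat and the truncation level $d$ is large, all vectors in its image have length at least $1/2$. Then no vector is removed, only $\rho\in\{1,\frac12\}$ occur, and the sum in (3.9) is $O(\mathbb EL^3)=O(w^3)$. ∎

*Proof of Theorem 5.* We integrate (3.9) over $x>0$. Since $\nu_0(W)\vee\nu_0(G)\le2L+L^2/\sqrt n$, the Cauchy–Schwarz inequality gives $\int\epsilon(x)\,dx\lesssim we^{-n/256}$.

Only the first condition in $\mathcal B_{\rho,\ell}$ depends on $x$. By (3.3), $m_\rho$ decreases in $x$ at rate at least $2/(3\rho^2)$. So for each $\omega$, that condition holds on an interval of length $O(\rho^3/\ell)$. Therefore
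$$d_W\bigl(\nu_0(W),\nu_0(G)\bigr)\lesssim\frac w{\sqrt n}+\frac1{\sqrt n}\int_0^{\pi/2}\sum_{\rho,\ell}\ell^2\,\mathbb P\{\nu_0(V)\le C\rho\ell,\ \ell\le5L\}\,d\theta. \tag{3.10}$$

For flat $U$ there are at most two values of $\rho$, and the sum is $O(\mathbb EL^2)=O(w^2)$.

For the whole ball, $\mathbb E\nu(G)\ge\frac12\mathbb E\|G\|\gtrsim w$. By (3.2) and the choice of $C_0$, we also have $\mathbb E\nu_0(G)\gtrsim w$ once $T_0$ is dense enough in $\{t\in T:|t|\ge\rho_0\}$. Applying (2.3) conditionally on $Z$ gives
$$\mathbb P\{\nu_0(V)\le C\rho\ell\}\lesssim\frac{\rho\ell}{bw}.$$
By (3.1), $\mathbb P\{\ell\le5L\}\lesssim(w/\ell)^6$. The Cauchy–Schwarz inequality therefore bounds the sum in (3.10) by a constant times
$$\sum_{\rho,\ell}\ell^2\Bigl(\frac{\rho\ell}{bw}\Bigr)^{1/2}\Bigl(\frac w\ell\Bigr)^3\lesssim\frac{w^2}{\sqrt{\cos\theta}},$$
which is integrable over $(0,\pi/2)$.

In both cases $d_W(\nu_0(W),\nu_0(G))\lesssim w^2/\sqrt n$. Let $T_0$ increase to a dense set, restore the short vectors by (3.2), and divide by $\sqrt n$. ∎

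The argument of this section relies on each constraint involving a single length $|Zu|$. A constraint on $\langle Zu,Zv\rangle$ involves two lengths, and we have no analogue of Lemma 1 for it. The best exponent of $\mathbf r/n$ in Theorem 4, for $\mathbf r\le n$, therefore lies between $3/4$ and $1$, and we leave its value open.
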